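# On the number of linear membership functions needed for the exact mapping of a decision tree

Claude

*Autonomous unpublished manuscript*

## Abstract

The regions of a linear decision tree cannot in general be represented by one linear membership function per leaf. We determine how many linear functions are needed if each leaf may use the maximum of several. For trees with $s$ leaves in a fixed dimension $n\ge2$, the worst case is $\Theta(s^{n-1})$. If the hyperplanes of the tree are in general position, it is $\Theta(s^{\lceil n/2\rceil})$. The latter bound is attained by an explicit extension of Park's formula. In fixed dimension, the size of this extension is within a polylogarithmic factor of the optimum for every individual tree in general position. If the weight vectors of the tree are linearly independent, exactly $2^{s-1}$ functions are needed.

**Keywords and phrases:** linear tree classifiers, membership functions, piecewise linear machines, regular subdivisions, lower bounds.

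## 1 Introduction

A linear tree classifier (LTC) cuts the input space into convex regions, one for each leaf. Park [Par94] proposed to attach a linear membership function to each leaf, in such a way that the largest function identifies the region of the input. The coefficients can then serve as the first layer of a neural net. Bioch, Carsouw and Potharst [BCP95] showed that such functions need not exist, but that they do exist once the inputs are bounded and kept away from the hyperplanes of the tree. They end by observing that piecewise linear functions can represent the regions exactly. This report determines the price of that exactness. We let each membership function be a maximum of linear functions, as in the piecewise linear machines of [Nil65], and write $N(T)$ for the least total number of linear functions needed for a tree $T$.

The economical mappings known to us are approximate or concern finite input sets. Daniely, Sabato and Shalev-Shwartz [DSS12] show that one function per leaf suffices up to an arbitrarily small probability of error. Related simulations of linear decision lists on the Boolean cube appear in [HP15, DPR24]. In geometric terms, $N(T)$ is the size of the smallest power diagram, or regular subdivision, that refines the regions of $T$. Criteria for regularity are given in [Aur87], and regular coarsenings of hierarchical subdivisions are studied in [JR16]. For the more restrictive Voronoi diagrams, Bishop [Bis16] obtains planar refinements of size $O(s^{2.5})$.

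The usual exact construction extends every cut to a whole hyperplane, see for instance [BGH25]. For $s$ leaves in $\mathbb R^n$ it gives $N(T)=O(s^n)$. We know of no better upper bound in the literature, and of no lower bound beyond the examples with $N(T)>s$ in [BCP95].

Section 2 fixes the notation. In section 3 we construct trees that need $\Omega(s^{n-1})$ functions, and trees in general position that need $\Omega(s^{\lceil n/2\rceil})$. Both bounds hold even if only two classes have to be distinguished. We also prove a lower bound for every tree in general position. In section 4 we extend Park's formula to an exact mapping for these trees, and in section 5 we prove the upper bound $O(s^{n-1})$ for all trees. Constants in asymptotic notation may depend on $n$.

## 2 Decision trees and piecewise linear membership functions

Let $T$ be a binary tree with $s\ge2$ leaves. By a *node* we mean an internal node. Each node $t$ has children $t+$ and $t-$ and a decision function $d_t(x)=w_t\cdot x+w_{t0}$ on $\mathbb R^n$, with $w_t\ne0$. As in [BCP95], a linear *function* may have a constant term. A linear *form* has none.

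We use closed regions:
$$R_{\rm root}=\mathbb R^n,\qquad R_{t\pm}=R_t\cap\{\pm d_t\ge0\}.$$
Every leaf region is assumed to have interior points. The hyperplane $d_t=0$ is denoted by $H_t$, and $C_t=R_t\cap H_t$ is the *cut* of $t$.

Consider a finite family of linear functions, each labelled with a leaf, and let $m_\ell$ be the maximum of those with label $\ell$. The family *represents* $T$ if
$$m_\ell(x)>m_{\ell'}(x)\qquad\text{for all }\ell'\ne\ell\text{ and }x\in\operatorname{int}R_\ell. \tag{1}$$
The least size of such a family is $N(T)$. We call a family *correct at* $x$ if every member that is maximal at $x$ has a label $\ell$ with $x\in R_\ell$. A family that is correct everywhere represents $T$.

The paths from the root to a nonempty set $\lambda$ of leaves form a subtree. A node with both children in this subtree is a *fork* of $\lambda$. There are $|\lambda|-1$ forks. For a point $x$ put
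$$\lambda(x)=\{\ell: x\in R_\ell\}.$$
The forks of $\lambda(x)$ are the nodes whose cuts contain $x$.

The level sets of $x\mapsto\lambda(x)$ are the *faces* of $T$. The face with value $\lambda$ is given by equations at the forks of $\lambda$ and strict inequalities at the other nodes of the subtree. It is therefore a relatively open polyhedron. Its closure is $\bigcap_{\ell\in\lambda}R_\ell$, which is a union of faces.

We say that $\lambda$ *meets* if its regions have a common point, and write $F_k$ for the number of sets of $k+1$ leaves that meet.

The tree is in *general position* if any $n$ or fewer of the vectors $w_t$ are linearly independent and no $n+1$ of the hyperplanes have a common point. This holds for almost all coefficients. For such a tree, a point lying in $n+1$ leaf regions is called a *vertex*. The number of vertices is $V=F_n$.

**Lemma 1** *Let $T$ be in general position and suppose that $\lambda$ meets. Then $|\lambda|\le n+1$, and $\lambda=\lambda(z)$ for some $z$. If $s\ge n+1$, then $\lambda\subseteq\lambda(v)$ for some vertex $v$.*

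**Proof** The hyperplanes through a common point $x$ have independent normals, so $\lambda$ has at most $n$ forks. By independence we can move $x$ slightly so that $d_t$ stays zero at the forks and has the required strict sign at the other nodes of the subtree. This gives $z$.

Now enlarge $\lambda$ to a maximal set that meets. Its face equals its own closure, so it is an affine subspace $A$. Suppose that $\lambda$ has fewer than $n$ forks. As $s-1\ge n$, there is a node $t$ that is not a fork, while all its ancestors are. Then $A\subseteq R_t$, and $H_t$ intersects $A$ by general position. Hence $t$ is a fork, a contradiction. So $A$ is a vertex. $\square$

## 3 Non-existence of small sets of membership functions

Throughout this section $\varphi$ denotes the maximum of the family under consideration.

**Example** The counterexample of [BCP95] has the three regions $\{x\ge0\}$, $\{x\le0,\,y\ge0\}$ and $\{x\le0,\,y\le0\}$. It is represented by
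$$m_1=\max(x+y,\,x-y),\qquad m_2=-x+y,\qquad m_3=-x-y.$$
The cut $y=0$ ends on the line $x=0$, but the crease that it causes in $\varphi$ continues on the other side. All our lower bounds come from this effect.

For the first two theorems we allow a weaker kind of representation. The leaves are divided into two classes, and the linear functions are labelled with classes. We only require that, in the interior of each leaf region, all maximal functions have the class of that leaf. A lower bound for such families is also a lower bound for $N(T)$.

**Lemma 2** *Let $z\in C_t$. Suppose that near $z$ the region $R_t$ consists of two leaf regions of different classes, one on each side of $H_t$. Then $\varphi$ is not linear on any segment that crosses $H_t$ at $z$.*

**Proof** Choose $y\in H_t\cap\operatorname{int}R_t$ close to $z$, lying on no hyperplane of the form $\{m=m'\}$ other than $H_t$. Approaching $y$ from both sides, we find functions $m,m'$ of different classes that are maximal at $y$ and are not identical. Hence $m-m'$ is a nonzero multiple of $d_t$. As $y\to z$ some pair occurs infinitely often, and both its members are maximal at $z$.

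Suppose that $\varphi$ is linear on the segment. There $\varphi-m$ and $\varphi-m'$ are linear, nonnegative, and zero at an interior point. So both vanish on the segment, and therefore $d_t$ does. This is a contradiction. $\square$

**Theorem 1** *Let $r=\lceil n/2\rceil$ and $s\ge n+1$. There is a two-class tree in general position in $\mathbb R^n$, with $s$ leaves, that needs at least $\lfloor s/r\rfloor^r$ linear functions.*

**Proof** Put $K=\lfloor s/r\rfloor$. As $2r-1\le n$, we have distinct coordinates $y_1,\dots,y_{r-1},x_1,\dots,x_r$. Test $y_1,y_2,\dots$ in turn, stopping at the first positive one. This gives $r$ regions. Cut the $i$-th region into $K_i\ge K$ slabs by the hyperplanes $x_i=1,\dots,K_i-1$, where $\sum K_i=s$. Give consecutive slabs alternating classes.

The intersection $A$ of the first $r-1$ hyperplanes lies in all $r$ regions. For $a\in\{1,\dots,K\}^r$ choose $z_a\in A$ with $x_i=a_i-\frac12$ for all $i$. If $a_i\ne a'_i$, then the segment from $z_a$ to $z_{a'}$ crosses a cut between two slabs of the $i$-th region. By Lemma 2 no function is maximal at both ends. So at least $K^r$ functions are needed.

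Finally, perturb the coefficients slightly to reach general position, and move the points $z_a$ slightly so that they lie on the perturbed subspace $A$. This subspace still lies in all $r$ regions. Inside a fixed large ball the slabs keep their order. The argument is therefore unaffected. $\square$

**Theorem 2** *Let $n\ge3$ and $s\ge n+1$. There is a two-class tree in $\mathbb R^n$, with $s$ leaves, that needs at least $\lfloor s/(n-1)\rfloor^{n-1}$ linear functions.*

**Proof** Put $K=\lfloor s/(n-1)\rfloor$. Using hyperplanes that contain $A=\{x_1=x_2=0\}$, cut the space into $n-1$ convex wedges $W_2,\dots,W_n$. For $i\ge3$, cut $W_i$ into $K$ slabs by $x_i=1,\dots,K-1$. Use the remaining leaves to cut $W_2$ into at least $K$ thinner wedges around $A$. Let the classes alternate within each $W_i$.

For $a=(a_3,\dots,a_n)\in\{1,\dots,K\}^{n-2}$ let $z_a\in A$ have coordinates $x_i=a_i-\frac12$. Let $u_1,\dots,u_K$ point into the interiors of different thin wedges. Choose a function that is maximal at $z_a+\eta u_j$. For small $\eta>0$ it is also maximal at $z_a$.

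Suppose that $(a,j)$ and $(a',j')$ give the same function. Lemma 2, applied to the segment from $z_a$ to $z_{a'}$, gives $a=a'$. Applied to the segment from $z_a+\eta u_j$ to $z_a+\eta u_{j'}$, which lies in the interior of $W_2$, it gives $j=j'$. $\square$

We now turn to bounds for individual trees. Fix a family satisfying (1), and for a member $m$ put $P_m=\{\varphi=m\}$. These sets are closed and convex. For every affine subspace $A$, the sets $P_m\cap A$ that have interior points in $A$ cover $A$.

**Lemma 3** *Let $\varphi$ be linear on a convex set $Q$. If a leaf region $R_\ell$ contains a relative interior point $y$ of $Q$, then $Q\subseteq R_\ell$.*

**Proof** Approaching $y$ from the interior of $R_\ell$, we find a full-dimensional $P_m$ that contains $y$ and an interior point of $R_\ell$. By (1) it contains no interior point of another leaf region, so $P_m\subseteq R_\ell$. On $Q$ the function $\varphi-m$ is linear, nonnegative, and zero at $y$. Hence $Q\subseteq P_m$. $\square$

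Let $T$ be in general position, and let $z$ be a point. List the forks $t_1,\dots,t_k$ of $\lambda(z)$ with ancestors before descendants. Put $A_0=\mathbb R^n$ and $A_i=H_{t_1}\cap\dots\cap H_{t_i}$. An ancestor of $t_i$ either occurs earlier in the list or has a nonzero value at $z$. Consequently,
$$R_{t_i}\text{ contains a neighbourhood of }z\text{ in }A_{i-1}. \tag{2}$$

**Lemma 4** *For all signs $\varepsilon_1,\dots,\varepsilon_k$ there is a member $m$ of the family with the following properties. Each $Q_i=P_m\cap A_i$ contains $z$ and has interior points in $A_i$. Moreover, $\varepsilon_id_{t_i}\ge0$ on $Q_{i-1}$ for $1\le i\le k$.*

**Proof** Choose any suitable $Q_k$ containing $z$, and proceed downwards. Suppose that $Q_i=P_{m'}\cap A_i$ has been found, and let $y$ be a relative interior point of it. Approach $y$ within $A_{i-1}$ from the side $\varepsilon_id_{t_i}>0$. We obtain a set $Q_{i-1}=P_m\cap A_{i-1}$, with interior points in $A_{i-1}$, that contains $y$ and a point on that side.

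Near $y$ in $A_i$ we have $m\le m'$, with equality at $y$. So $m=m'$ on $A_i$. Replacing $m'$ by $m$ therefore leaves $Q_i,\dots,Q_k$ unchanged, and $z\in Q_{i-1}$.

Suppose that $d_{t_i}$ takes both signs on $Q_{i-1}$. By convexity it does so arbitrarily near $z$. By (2), some segment in $Q_{i-1}$ then crosses $H_{t_i}$ at a point of $C_{t_i}$. That point belongs to a leaf region on the positive side of $t_i$. By Lemma 3 the whole segment belongs to this region, a contradiction. $\square$

**Theorem 3** *If the $s-1$ vectors $w_t$ are linearly independent, then $N(T)=2^{s-1}$.*

**Proof** Apply Lemma 4 to a common point of all hyperplanes, so that $k=s-1$. Different sign vectors give different functions. Conversely, take all functions $\sum_t\pm d_t$, and label each with the leaf reached by following its signs. This family is correct everywhere. $\square$

**Remark.** The example above is thus optimal. Non-parallel cuts alone do not force $N(T)>s$, although the non-existence theorem in [BCP95] is worded in that way. The tree whose regions are the four quadrants is represented by $\pm x\pm y$.

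The next proof uses the familiar distinction between light and heavy children [ST83].

**Theorem 4** *If $T$ is in general position and $0\le k\le n$, then*
$$N(T)\ge\frac{F_k}{k!\,(\log_2s)^k}.$$

**Proof** At each node call the child with fewer leaves *light*, breaking ties arbitrarily. A path from the root to a leaf enters at most $\log_2s$ light children.

Let $\lambda$ be a set of $k+1$ leaves that meets, and write $\lambda=\lambda(z)$ by Lemma 1. Apply Lemma 4 with each sign pointing to the light child. We encode $\lambda$ by $(m,t_1,\dots,t_k)$.

Let $\Lambda_i$ be the set of leaves whose regions contain $Q_i$. It is determined by $m,t_1,\dots,t_i$. A generic relative interior point $y$ of $Q_i$ near $z$ lies on no cuts except those of $t_1,\dots,t_i$. By Lemma 3 we have $\Lambda_i=\lambda(y)$, so $|\Lambda_i|\le i+1$. For $i=k$ we have $\lambda(y)=\lambda(z)$. Hence the code determines $\lambda$.

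For $i<k$, property (2) and the choice of signs put $y$ in the region of the light child of $t_{i+1}$. So the path to some leaf of $\Lambda_i$ enters that light child. Given $m,t_1,\dots,t_i$, there are thus at most $(i+1)\log_2s$ possibilities for $t_{i+1}$. Each function $m$ therefore occurs in at most $k!(\log_2s)^k$ codes. $\square$

## 4 An exact mapping of a decision tree in general position

Park's function for a leaf is a signed and weighted sum of the decision functions on the path to that leaf. We use similar sums for sets of leaves.

Let $h(t)$ be the depth of $t$, and let $\rho>0$. For a nonempty set $\lambda$ of leaves and a choice of signs $\varepsilon_t$ at its forks, define
$$m_{\lambda,\varepsilon}(x)=\sum_t a_t\,\rho^{h(t)}d_t(x). \tag{3}$$
The sum runs over the nodes on the paths to $\lambda$, and
$$a_t=\begin{cases}\varepsilon_t/2&\text{if }t\text{ is a fork of }\lambda,\\ +1&\text{if only the child }t+\text{ leads to }\lambda,\\ -1&\text{if only the child }t-\text{ leads to }\lambda.\end{cases}$$
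The label of $m_{\lambda,\varepsilon}$ is the leaf reached from the root by following the signs of the $a_t$. For a single leaf, (3) is Park's function with weights $\rho^{h(t)}$.

**Theorem 5** *Let $T$ be in general position. For all sufficiently small $\rho>0$, the functions (3) for which $\lambda$ meets represent $T$ on all of $\mathbb R^n$. Hence*
$$N(T)\le\sum_{k=0}^n2^kF_k.$$

**Proof** Put $\psi_\ell=0$ at the leaves, and define recursively
$$\psi_t=\tfrac12|d_t|+\max\big(\rho\psi_{t+},-\tfrac12d_t\big)+\max\big(\rho\psi_{t-},\tfrac12d_t\big). \tag{4}$$
Let $\psi$ be the function at the root.

We can obtain $m_{\lambda,\varepsilon}$ by expanding (4). In a maximum, select the first argument if the child leads to $\lambda$, and the second otherwise. Replace $|d_t|$ by $\operatorname{sign}(a_t)d_t$. It follows that $m_{\lambda,\varepsilon}\le\psi$. Equality at $x$ forces $a_td_t(x)\ge0$ for all nodes in the sum, and then $x$ lies in the region of the label. It therefore suffices to show that at each $x$ equality is attained by a set $\lambda$ that meets.

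Put $\nu(x)=(1+\|x\|^2)^{1/2}$, and choose $E$ such that $|d_t|\le E\nu$ for all $t$. We claim that there is a constant $0<e\le E$ with the following property:

(∗) If $\lambda$ does not meet, then every $x$ violates a defining inequality of some region of $\lambda$ by at least $e\nu(x)$.

Otherwise, for some such $\lambda$, there are points $x_j$ at which all violations are $o(\nu(x_j))$. A finite accumulation point would be a common point of the regions. So we may assume that $\|x_j\|\to\infty$ and $x_j/\|x_j\|\to u$. Then $u$ satisfies the inequalities with their constant terms removed. By general position at most $n-1$ nodes have $w_t\cdot u=0$, and their hyperplanes have a common point $p$. For large $\tau$ the point $p+\tau u$ lies in all regions of $\lambda$. This contradiction proves (∗).

Now let $\rho<e/(3E)$. By induction each of the three terms in (4) lies between $0$ and $E\nu/2$, so $0\le\psi_t\le3E\nu/2$.

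Fix $x$. Call the root *active*. Call a child of an active node active if the first argument of the corresponding maximum in (4) attains that maximum at $x$. Every active node has an active child. Let $\lambda$ be the set of active leaves, and choose $\varepsilon_t$ with $\varepsilon_td_t(x)=|d_t(x)|$. If only $t+$ is active then $d_t(x)>0$, and if only $t-$ is active then $d_t(x)<0$. Hence $\psi(x)=m_{\lambda,\varepsilon}(x)$. For each active child $t\pm$ we have
$$\pm d_t(x)\ge-2\rho\psi_{t\pm}(x)\ge-3\rho E\nu(x)>-e\nu(x).$$
By (∗), the set $\lambda$ meets. $\square$

To count these functions we adapt Seidel's proof of the asymptotic upper bound theorem for polytopes [Sei95].

**Lemma 5** *If $T$ is in general position and $r=\lceil n/2\rceil$, then $V\le2(F_0+\dots+F_{r-1})$.*

**Proof** Choose a vector $c$ outside the span of any $n-1$ of the $w_t$. For a vertex $v$ we can write
$$c\cdot(x-v)=\sum_t\alpha_td_t(x),\qquad\alpha_t\ne0,$$
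where $t$ runs over the $n$ forks of $\lambda(v)$. These forks and the $n+1$ leaves form a binary tree when all other nodes are bypassed. In this tree call the child of $t$ on the side $\alpha_td_t\ge0$ *upper*, and the other child *lower*. Let $U$ and $L$ be the sets of leaves that are upper and lower children, respectively.

Following upper children from any fork leads to a leaf in $U$. So every term $\alpha_td_t$ is nonnegative on $\bigcap_{\ell\in U}R_\ell$, and $v$ is the unique minimiser of $c\cdot x$ on this set. Likewise $v$ is the unique maximiser on $\bigcap_{\ell\in L}R_\ell$. Since $|U|+|L|=n+1$, one of the two sets has at most $r$ elements. That set, together with the choice between minimum and maximum, determines $v$. $\square$

**Corollary** *Let $T$ be in general position, with $s\ge n+1$, and let $r=\lceil n/2\rceil$. Then*
$$\frac{V}{2\,r!\,(\log_2s)^{r-1}}\ \le\ N(T)\ \le\ \sum_{k=0}^n2^kF_k\ \le\ \frac{3^{n+1}}2V\ \le\ 3^{n+1}\sum_{i=1}^r\binom si.$$
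*In particular, for fixed $n$ the worst case over trees in general position is $\Theta(s^{\lceil n/2\rceil})$.*

**Proof** The first inequality follows from Lemma 5 and Theorem 4, and the second is Theorem 5. By Lemma 1, every set that meets is contained in $\lambda(v)$ for a vertex $v$. The nonempty subsets of one $\lambda(v)$ contribute $(3^{n+1}-1)/2$ functions, which gives the third inequality. The last follows from Lemma 5. Theorem 1 supplies the matching example. $\square$

**Discussion:** In the plane at most $27s$ functions are used. In dimensions three and four the worst case is quadratic, and for each tree in general position the family (3) is within a factor $O(\log s)$ of the smallest one. As in [BCP95], the admissible $\rho$ is governed by a ratio $e/E$. Here these constants depend on the tree alone, and no inputs are excluded.

## 5 Another mapping, for arbitrary trees

Without general position, exponentially many sets of leaves may meet. We therefore use a different construction, which solves the problem near each face and glues the solutions together.

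**Theorem 6** *For fixed $n\ge2$, every tree in $\mathbb R^n$ with $s$ leaves satisfies $N(T)=O(s^{n-1})$. This order is best possible.*

We first consider *homogeneous* trees, whose decision functions are nonzero linear forms on $\mathbb R^q$. Their regions are not required to have interior points. Let $b(T)$ be the least size of a family of linear forms that is correct everywhere.

The faces are now cones. Write $f<g$ if $f\ne g$ and $f$ lies in the closure of $g$. The smallest face is $o=\bigcap_t\ker d_t$. All regions are invariant under translation by $o$, so restriction to a complementary subspace allows us to assume $o=\{0\}$.

For a face $f$, let $T_f$ be the tree formed by the leaves and forks of $\lambda(f)$, all other nodes being bypassed. Near any point of $f$, the trees $T$ and $T_f$ have the same function $\lambda(x)$. Consequently the faces of $T_f$ correspond to the faces $g\ge f$ of $T$, and $(T_f)_g=T_g$. If $f$ is full-dimensional, then $T_f$ is a single leaf and $b(T_f)=1$.

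The gluing uses the device behind the approximate mapping of [Par94, BCP95]: a large multiple of one decision function overrules all later ones.

**Lemma 6** *A homogeneous tree in $\mathbb R^q$ with at least one node satisfies*
$$b(T)\le(q+1)^q\sum_{f>o}b(T_f).$$

**Proof** Assume $o=\{0\}$. Let the *cost* $\kappa(U)$ of a cone $U$ be the least number such that, for each compact $K\subseteq U\setminus\{0\}$, some family of at most that size is correct on a neighbourhood of $K$. An empty $K$ needs no forms. Thus $\kappa(o)=0$, and $\kappa(f)\le b(T_f)$ for every other face.

Let a linear form $d$ split $U$ by sign into $U^+,U^0,U^-$. We claim that
$$\kappa(U)\le\kappa(U^+)+\kappa(U^-)+(q+1)\kappa(U^0). \tag{5}$$

Choose linear forms $g_0,\dots,g_q$ whose maximum $\mu$ is positive outside the origin. Correctness is invariant under positive scaling, so we may assume $\mu=1$ on $K$. First choose a family $M^0$ of size at most $\kappa(U^0)$ that is correct near $K\cap\{d=0\}$. By compactness there is a $\delta>0$ such that it is correct near $K^0=K\cap\{|d|\le2\delta\}$. Next choose $M^\pm$, of size at most $\kappa(U^\pm)$, correct near $K^\pm=K\cap\{\pm d\ge\delta/2\}$. Keeping the labels, form the three groups
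$$\{m+L\delta g_i:m\in M^0,\ 0\le i\le q\},\qquad\{m+Ld:m\in M^+\},\qquad\{m-Ld:m\in M^-\}.$$

At $x\in K$ the maxima of the three families have been raised by $L\delta$, $Ld(x)$ and $-Ld(x)$. The point $x$ lies in the set $K^0$, $K^+$ or $K^-$ of a group with the largest increase, so that group is nonempty. Any group whose set does not contain $x$ has an increase that is smaller by at least $L\delta/2$. The original forms are bounded on $K$. Hence, for one sufficiently large $L$ and all $x\in K$, no member of such a group is maximal at or near $x$. A form that is maximal near $x$ therefore comes from a maximal member of a family that is correct there. This proves (5).

Now start with the single piece $\mathbb R^q$ and process the nodes, ancestors first. When $t$ is reached, each piece lies in $R_t$ or is disjoint from it. Split by $d_t$ those pieces in $R_t$ on which $d_t$ is not identically zero. The final pieces are the faces. A factor $q+1$ in (5) is incurred only when the dimension drops, hence at most $q$ times for each face. Taking $K=\{\mu=1\}$ gives a family that is correct outside the origin. At the origin every label is correct. $\square$

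Suppose that $o=\{0\}$. A *flag* is a chain of faces $o=f_0<f_1<\dots<f_q$ with $\dim f_i=i$.

Every chain extends to a flag. Indeed, each face lies in the closure of a full-dimensional one. Further, the relative boundary of a face $g$ is a union of faces and has pure dimension $\dim g-1$. So if $f<g$, then $f\le g'<g$ for some face $g'$ of that dimension.

**Lemma 7** *A homogeneous tree in $\mathbb R^q$ with $s$ leaves and $o=\{0\}$ has at most $56qs(2s)^{q-3}$ flags if $q\ge3$, and at most $4s$ if $q\le2$.*

**Proof** The case $q\le2$ is immediate. For $q\ge3$ we reduce the count to an affine plane.

Consider a tree on such a plane in which no decision function is identically zero. At a zero-dimensional face $p$, take the highest fork of $\lambda(p)$ and another fork whose line is not parallel to it. The cut of the second lies on one side of the line of the first, so $p$ is an endpoint of that cut. There are thus at most $2s$ such points. The bounded one-dimensional faces form a simple plane graph on them, so there are at most $6s$ of these. Each cut contains at most two faces that are rays. Hence there are at most $14s$ incidences between faces of dimensions $0$ and $1$, and at most $28s$ chains of faces of dimensions $0,1,2$.

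Now take a flag in $\mathbb R^q$. Let $h_1$ be a signed coordinate that is positive on the ray $f_1$. For $2\le i\le q-2$ choose $h_i=\pm d_t$ that vanishes on $f_{i-1}$ and is positive on $f_i$. This is possible because the span of $f_{i-1}$ is defined by decision functions, and $f_{i-1}$ lies in a facet of the closure of $f_i$. There are at most $2q(2s)^{q-3}$ such tuples. We show that each belongs to at most $28s$ flags.

Choose points $p_i\in f_i$. Every combination $\sum_{i\le k}c_ip_i$ with positive coefficients lies in $f_k$. For $k\le q-2$ impose the equations
$$h_j=\eta^j\qquad(1\le j\le k). \tag{6}$$
This system is triangular, and its solution is $c_j=\eta^j(1+O(\eta))/h_j(p_j)$. Fix $\eta>0$ small enough for all flags. Then the unique solution of (6) in the span of $f_k$ lies in $f_k$.

Let $\Pi$ be the affine plane defined by (6) with $k=q-2$. It intersects $f_{q-2}$. Allowing sufficiently small positive $c_{q-1}$, and then also $c_q$, shows that it intersects $f_{q-1}$ and $f_q$. The $h_j$ are independent on the spans of these faces. So the intersections form a chain of dimensions $0,1,2$ in the tree restricted to $\Pi$.

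If $d_t$ vanished on $\Pi$, then $d_t=\sum\beta_jh_j$ with $\sum\beta_j\eta^j=0$. For sufficiently small $\eta$ this is impossible, since $d_t\ne0$. The planar bound therefore applies.

Finally, the tuple and the planar chain determine the flag. The chain gives $f_{q-2},f_{q-1},f_q$. For $2\le i\le q-2$ we have $\operatorname{span}f_{i-1}=\operatorname{span}f_i\cap\ker h_i$. The face $f_{i-1}$ is the one containing the solution of (6), with $k=i-1$, in this span. $\square$

**Proof of Theorem 6** Replace $d_t$ by the form $w_t\cdot x+w_{t0}x_0$. A correct family for the resulting homogeneous tree $T'$ represents $T$ when we set $x_0=1$. After removing $o$, the dimension is some $q\le n+1$.

Put $c=(q+1)^q$. Repeated use of Lemma 6 bounds $b(T')$ by $c^q$ times the number of chains from $o$ to a full-dimensional face. Each such chain lies in a flag, and a flag contains at most $2^q$ of them. Lemma 7 now gives $N(T)=O(s^{n-1})$. The order is attained by Theorem 2 if $n\ge3$, and by $N(T)\ge s$ if $n=2$. $\square$

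## 6 Conclusions and further research

An LTC with $s$ leaves can be approximated with $s$ linear membership functions. In fixed dimension $n\ge2$, an exact mapping needs $\Theta(s^{n-1})$ functions in the worst case, and $\Theta(s^{\lceil n/2\rceil})$ in the worst case over trees in general position. Extending all cuts to whole hyperplanes is optimal when the weight vectors are independent, but can be wasteful already in the plane. Since an LVQ-network compares linear functions, the lower bounds also apply to its number of prototypes. They concern nets that select a largest linear function, and make no claim about sigmoid hidden layers.

Two questions remain open. For an individual tree in general position our bounds differ by a factor $O((\log s)^{\lceil n/2\rceil-1})$, and for $n\ge3$ we do not know whether $N(T)$ is always proportional to the number of vertices. For trees that are not in general position we have determined only the worst case, and it would be useful to have a geometric quantity that estimates $N(T)$ for each of them.

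## References

[Aur87] F. Aurenhammer, A criterion for the affine equivalence of cell complexes in $R^d$ and convex polyhedra in $R^{d+1}$, *Discrete & Computational Geometry*, vol. 2, 1987.

[BCP95] J.C. Bioch, R. Carsouw and R. Potharst, On the use of simple classifiers for the initialisation of one-hidden-layer neural nets, Tech. Rep. eur-cs-95-08, Erasmus University Rotterdam, 1995.

[BGH25] M.-C. Brandenburg, M. Grillo and C. Hertrich, Decomposition polyhedra of piecewise linear functions, *Proceedings of ICLR*, 2025.

[Bis16] C.J. Bishop, Nonobtuse triangulations of PSLGs, *Discrete & Computational Geometry*, vol. 56, 2016; arXiv:2007.10041.

[DPR24] M. DiCicco, V. Podolskii and D. Reichman, Nearest neighbor complexity and Boolean circuits, arXiv:2402.06740, 2024.

[DSS12] A. Daniely, S. Sabato and S. Shalev-Shwartz, Multiclass learning approaches: a theoretical comparison with implications, arXiv:1205.6432, 2012.

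[HP15] K.A. Hansen and V.V. Podolskii, Polynomial threshold functions and Boolean threshold circuits, *Information and Computation*, vol. 240, 2015.

[JR16] R. Jaume and G. Rote, Recursively-regular subdivisions and applications, *Journal of Computational Geometry*, vol. 7, 2016.

[Nil65] N.J. Nilsson, *Learning Machines*, McGraw-Hill, 1965.

[Par94] Y. Park, A mapping from linear tree classifiers to neural net classifiers, *Proceedings of IEEE ICNN*, vol. I, pp. 94-100, 1994.

[Sei95] R. Seidel, The upper bound theorem for polytopes: an easy proof of its asymptotic version, *Computational Geometry*, vol. 5, 1995.

[ST83] D.D. Sleator and R.E. Tarjan, A data structure for dynamic trees, *Journal of Computer and System Sciences*, vol. 26, 1983.
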